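\documentclass{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite,bm}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\text{Prob}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KS}{\operatorname{KS}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bj}{\mathbf{j}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{defi}{Definition}

\begin{document}
\title{Strict MML Over-fits Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brand showed that Strict Minimum Message Length (SMML) inference can be inconsistent, using an improper prior and a problem whose number of parameters grows with the data. We show that a more severe failure occurs without either feature, in the task for which MML was invented: fitting a Gaussian mixture with an unknown number of components to independent observations. For every proper prior in a broad class, including the usual conjugate ones, all code-books whose message length approaches the optimum over-fit. The total variation distance between their estimate and the true density tends to $1$, and the number of components they assert per observation tends to infinity. The distribution function is nevertheless estimated at the parametric rate. The proof combines an algebraic construction, which packs Ideal Groups almost perfectly by over-fitting, with a lower bound showing that no other way of packing them exists.
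\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} estimator is \emph{consistent} if it converges to the truth as observations accumulate. Minimum Message Length (MML) inference \cite{WB68,Wallace} has often been expected to have this property because of its two-part structure. Every detail of an estimate must be paid for in the first part of a message, so details that merely describe noise should not be worth asserting.

Brand \cite{Brand} tested this reasoning on the exact form of the method, Strict MML (SMML) \cite{WB75}. He showed that for the Neyman-Scott problem under the scale-free prior, the SMML estimates include the inconsistent Maximum Likelihood (ML) estimate. In that example the prior is improper, the number of parameters grows with the sample, and the conclusion concerns the set of estimates offered by all optimal code-books together. The error is a constant factor in one variance.

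We ask how far this counterexample can be strengthened, and answer using mixture modelling, MML's original application \cite{WB68,WD00}.

\begin{defi}
Let $\Theta$ index all finite Gaussian mixtures on $\R$,
\[
f_\theta=\sum_{i=1}^{k} w_i N(\mu_i,\sigma_i^2),
\]
where $k=k(\theta)$ is the number of distinct components. The \emph{Gaussian mixture problem} is to estimate $\theta$ from $n$ independent observations of density $f_\theta$.

The mixtures with $k$ components and $\mu_1<\dots<\mu_k$ form an open set $\Theta_k\subseteq\R^d$, where $d=3k-1$. A prior is \emph{standard} if it is a probability measure on $\bigcup_k\Theta_k$, has a continuous density $h$ on each $\Theta_k$, and gives finite expectations to $\log k$, to $\int y^2f_\theta(y)\,\text{d}y$ and to every negative power of $\min_i\sigma_i$.
\end{defi}

For example, one may take geometric $k$, Dirichlet weights, normal means, and inverse gamma variances of shape greater than $1$. Under any standard prior, the posterior is consistent at almost every $\theta$, and in particular it learns $k$ \cite{Doob}.

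Our main result, Theorem~\ref{T:main} with its corollaries, is as follows. Fix a standard prior, and take any code-books whose expected message length is within $o(1)$ nits of the infimum. Then, in probability,
\begin{enumerate}
\item the total variation distance between the estimated and the true density tends to $1$, its largest possible value;
\item the number of estimated components, divided by $n$, tends to infinity; and
\item the estimated distribution function is within $O(n^{-1/2})$ of the true one.
\end{enumerate}
Thus, given a large sample from a single Gaussian, SMML asserts many more clusters than there are observations. The third statement marks the limit of the failure: it does not extend to the weak topology.

The reason is geometric. The best region of data to associate with one estimate is, asymptotically, a ball, and balls do not tile space. A conventional code-book must use regions with corners, and pays for them. We show that a code-book can avoid this payment by asserting estimates that encode low-order digits of the data, and that it cannot avoid it otherwise.

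\section{Definitions}

\subsection{Notation}

Following \cite{Brand}, $\bt$ and $\bx$ denote the random parameter and sample, and logarithms are natural. Unless stated otherwise, probabilities, $o_P$ and $O_P$ refer to their joint law. We identify densities with measures, and write $g^n$ for the $n$-fold product of $g$. The marginal is
\[
r(x)=\int h(\theta)f_\theta^n(x)\,\text{d}\theta .
\]
The prior is always standard, so $r$ is positive, bounded and continuous, with finite second moments. We put $Y_n=[-\log n,\log n]$, and often suppress dependence on $n$.

We write $D(\cdot\|\cdot)$ for Kullback-Leibler divergence, $H_2$ for binary entropy, and $\|\cdot\|$ for the $L^1$ norm of a measure or the operator norm of a matrix. For densities, $\TV(f,g)=\frac12\|f-g\|$, and $\KS(f,g)$ is the supremum distance between their distribution functions. The \emph{affinity} $\alpha=\int\sqrt{fg}$ satisfies
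\begin{equation}\label{Eq:aff}
1-\alpha^\ell\le\TV(f^\ell,g^\ell)\le\sqrt{1-\alpha^{2\ell}} .
\end{equation}
We also use the data-processing bound
\begin{equation}\label{Eq:transfer}
Q(G)\log\frac{1}{P(G)}\le D(Q\|P)+\log2 .
\end{equation}

\subsection{MML}

A \emph{code-book} is a measurable $F:\R^n\to\Theta$ with countably many values $\theta_j$. The sets $F^{-1}(\theta_j)$ are its \emph{regions}. With $R_\theta(x)=\log(r(x)/f^n_\theta(x))$, its excess message length is
\[
L(F)=H(F(\bx))+\E R_{F(\bx)}(\bx).
\]
Let $r_A$ be $r$ conditioned on $A$, and define the \emph{cost} of a region $A$ with estimate $g$ by
\[
c(A,g)\defeq r(A)D(r_A\|g^n)=\int_A r\log\frac{r}{r(A)g^n}\ge0 .
\]
Then $L(F)=\sum_j c(F^{-1}(\theta_j),f_{\theta_j})$. We take this sum as the definition when the two parts of $L$ are not separately finite. Directly from the definition,
\begin{multline}\label{Eq:split}
c(A\cap E,g)+c(A\setminus E,g)\\
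=c(A,g)+r(A)H_2(r_A(E)).
\end{multline}
In particular, merging regions that share an estimate does not increase the total cost.

Let $L^*_n=\inf_F L(F)$. This is finite, as a constant code-book shows. An \emph{SMML code-book} attains $L_n^*$. Since the infimum need not be attained, we work more generally with \emph{$\epsilon$-SMML code-books}, those with $L(F)\le L_n^*+\epsilon$.

\subsection{The Ideal Group}

An Ideal Group \cite{Wallace,Brand} is a sublevel set of $R_\theta$. We need its large-sample shape. For $\theta\in\Theta_k$ with $h(\theta)>0$, let $\mathcal I(\theta)$ be the Fisher information, and put
\begin{align*}
s_\theta&=\mathcal I(\theta)^{-1/2}\nabla_\theta\log f_\theta,\\
Z_\theta(x)&=n^{-1/2}\textstyle\sum_i s_\theta(x_i),\\
v_n(\theta)&=(2\pi/n)^{d/2}h(\theta)\det\mathcal I(\theta)^{-1/2},\\
\Delta_\theta(x)&=R_\theta(x)-\log v_n(\theta).
\end{align*}
The following facts are classical. Appendix~\ref{S:local} verifies them for our problem.

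\begin{lemma}\label{L:local}
For prior-almost every $\theta_0$ and every $M$, the following hold under $f_{\theta_0}^n$, uniformly over $\theta=\theta_0+u/\sqrt n$ with $|u|\le M$:
\begin{gather*}
Z_\theta=Z_{\theta_0}-\mathcal I(\theta_0)^{1/2}u+o_P(1),\qquad Z_{\theta_0}\Rightarrow N(0,I),\\
\Delta_\theta=\tfrac12|Z_\theta|^2+o_P(1),\\
\tfrac1n\textstyle\sum_i s_\theta(x_i)s_\theta(x_i)^\top=I+o_P(1).
\end{gather*}
Also, $|s_\theta(y)|\le C_\theta(1+y^2)$. On a finite union of compact subsets of the $\Theta_k$, we have $\KS(f_\theta,f_{\theta'})\ge c|\theta-\theta'|$ for some $c>0$, where points with different $k$ are taken to be at distance $1$.
\end{lemma}

Ideal Groups are therefore asymptotically balls in the coordinate $Z_\theta$. To describe the best one, let
\begin{align*}
b&=d/2+1, & \B&=\{z\in\R^d:|z|^2/2\le b\},\\
\rho&=\sqrt{2b}, & \beta&=\frac{\operatorname{vol}\B}{(2\pi)^{d/2}}=\frac{b^{d/2}}{\Gamma(b)},\\
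c_d&=d/2-\log\beta, & \omega(z)&=\beta^{-1}e^{|z|^2/2}1_\B(z).
\end{align*}
Here $\omega$ is the density of the uniform law on $\B$ relative to $N(0,I)$, and $c_d\ge0$ is the divergence between these two laws. Stirling's formula gives $c_d=O(\log d)$, so
\[
\bar c\defeq\E\,c_{d(\bt)}<\infty .
\]

\section{Context, historical background, and aims}

\subsection{Earlier consistency results}

After \cite{Brand}, Brand and Hendrey \cite{BH} gave a discrete problem with a proper prior on which ML is consistent and SMML is not. Their problem is constructed for this purpose, in a framework that does not require independent, identically distributed observations. On the positive side, Makalic and Schmidt \cite{MS} obtain the parametric rate for SMML in regular models of fixed dimension, assuming that the selected estimate lies within $O(n^{-1/2})$ of the ML estimate. We know of no earlier inconsistency theorem for SMML in a commonly used model with a proper prior.

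For general two-part codes, Barron and Cover \cite{BC} bound the Hellinger error when the first part of the message is weighted by a factor greater than $1$. Zhang \cite{Zhang} shows that with weight exactly $1$ a weak form of convergence survives, but that an unfavourable code can defeat the Hellinger bound. This is the closest precedent for our conclusion. A related Bayesian example, with a prior on rapidly oscillating densities, is due to Barron, Schervish and Wasserman \cite{BSW}. In those examples the code or the prior is selected to cause the failure. Here the prior is an ordinary one, and the unfavourable code is forced by optimality.

\subsection{Sources of the method}

Comparing quantisation cells with balls is classical \cite{Zador}, as is its use in MML \cite{Wallace}. Passing from the Ideal Group to statements about unapproximated SMML follows the programme of \cite{Brand}. Our construction borrows from design theory the device of prescribing cyclotomic classes, due to Wilson \cite{Wilson}; see also Blanchard \cite{Blanchard} for designs of higher strength. The positivity argument in Lemma~\ref{L:squares} is in the spirit of Fisher's inequality for block designs.

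\subsection{Aims of this paper}

Our subject is the strict criterion, with real-valued data and no fixed bounds on the number or width of the components. We make no claim against practical MML programs such as Snob \cite{WD00}, which minimise an approximation to it. ML also fails on this problem, its likelihood being unbounded.

The saving that drives the result can be very small. For one Gaussian, $c_2=1-\log2\approx0.307$, whereas hexagonal regions would cost about $0.314$ nits. Our theorem shows that the strict criterion gives up density estimation altogether for a saving of this size.

\section{SMML analysis}

We first show that almost all data can be encoded at cost $\bar c$. We then show that no region does better, and that a region doing equally well must be ball-shaped. Lastly, we show that such regions fit together only if their estimates are nearly singular to the truth.

\subsection{Packing Ideal Groups}

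The first lemma turns overlapping regions into disjoint ones, at no extra cost per unit of probability. A set is \emph{symmetric} if it is invariant under permutations of the observations.

\begin{lemma}\label{L:round}
Fix $n\ge2$. Let $B_1,\dots,B_m\subseteq Y_n^n$ be symmetric measurable sets, with no point in more than $M$ of them, and let $g_1,\dots,g_m$ be Gaussian mixtures. For every $\eta>0$ there are finitely many disjoint $C_l\subseteq Y_n^n$ and Gaussian mixtures $g'_l$ with
\begin{align*}
\sum_l r(C_l)&\ge\frac1M\sum_i r(B_i)-\eta,\\
\sum_l c(C_l,g_l')&\le\frac1M\sum_i c(B_i,g_i)+\eta .
\end{align*}
\end{lemma}

\begin{proof}
On $Y_n^n$ the functions $r$ and $g_i^n$ are continuous and positive. Changing $B_i$ by a set of small volume therefore changes its probability and cost only slightly, and we may take the $B_i$ to be compact.

Cut $Y_n$ into $K$ equal \emph{bins}, and call a product of bins a \emph{box}. For large $K$, compactness implies that no box meets $M+1$ of the $B_i$. Replace $B_i$ by the union of those boxes that meet it and use $n$ different bins. The volume of the change tends to $0$ as $K\to\infty$. By symmetry, $B_i$ is now described by a family $\mathcal B_i$ of $n$-subsets of $\{1,\dots,K\}$. We discard empty families.

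Each subset $e$ lies in at most $M$ families. Choose colours $\gamma(i,e)\in\{1,\dots,M\}$ for $e\in\mathcal B_i$, distinct for distinct $i$ sharing the same $e$.

Let $p>K$ be a large prime with $p\equiv1\pmod M$. Let $U$ be the subgroup of $M$th powers in $\mathbb F_p^*$, and number its cosets $1,\dots,M$. For $\tau\in\mathbb F_p^K$ put
\[
\delta_e(\tau)=\sum_{y\in e}\tau(y)\prod_{y'\in e\setminus\{y\}}(y-y')^{-1}.
\]
This is the coefficient of degree $n-1$ in the polynomial interpolating $\tau$ on $e$.

We claim that for each $i$ there is a $\tau_i$ such that $\delta_e(\tau_i)$ lies in coset $\gamma(i,e)$ for all $e\in\mathcal B_i$. The linear forms $\delta_e$ have different supports, so no two are proportional. Choose $v$ with all $\delta_e(v)\ne0$, and then $u$ with all $t_e=\delta_e(u)/\delta_e(v)$ distinct. Each choice must avoid only a number of hyperplanes that is bounded independently of $p$. Now
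\[
\delta_e(u+tv)=\delta_e(v)(t+t_e).
\]
Weil's bound \cite[Theorem 5.41]{LN} states that $|\sum_t\chi(q(t))|\le(\ell-1)\sqrt p$ if $\chi$ is a multiplicative character of order $M>1$ and $q$ is a monic polynomial with $\ell$ distinct roots that is not an $M$th power. Expanding the coset indicators in characters, the number of suitable $t$ is $pM^{-|\mathcal B_i|}+O(\sqrt p)$. This is positive for large $p$, proving the claim. (For $M=1$ it suffices to avoid the points $-t_e$.)

Cut every bin into $p$ equal \emph{slots}, indexed by $\mathbb F_p$. Let $S_\tau\subseteq Y_n$ consist of slot $\tau(y)$ of each bin $y$. Our regions are
\[
C=B_i\cap S_\tau^n,\qquad\tau=a\tau_i+q,
\]
where $a\in U$ and $q$ is a polynomial of degree at most $n-2$, evaluated at $1,\dots,K$. There are $p^{n-1}(p-1)/M$ regions for each $i$.

These regions are disjoint. A point of $C$ determines $e$ and the restriction of $\tau$ to $e$, hence also $\delta_e(\tau)=a\delta_e(\tau_i)$. The coset of this value determines $i$, the value itself then determines $a$, and interpolation determines $q$.

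To choose the estimate for $C$, consider the function equal, on slot $\tau(y)$ of bin $y$, to $p$ times the infimum of $g_i$ on that bin, and to $0$ elsewhere. Its integral is at most $1$. Up to a factor arbitrarily close to $1$, it is dominated by a finite Gaussian mixture $g'$: enlarge each slot slightly, convolve with a narrow Gaussian, take a Riemann sum, and normalise. Thus
\[
(g')^n\ge(1-o(1))\,p^ng_i^n\quad\text{on }C,
\]
where $o(1)$ refers to $K\to\infty$ and is uniform in $p$.

The region $C$ occupies exactly the fraction $p^{-n}$ of each box of $B_i$. By uniform continuity,
\begin{align*}
p^nr(C)&=(1+o(1))\,r(B_i),\\
p^nc(C,g')&\le c(B_i,g_i)+o(1),
\end{align*}
since the factors $p^{-n}$ and $p^n$ cancel in $r(C)(g')^n$. Sum over the regions, taking $K$ large and then $p$ large.
\end{proof}

In coding terms, the construction moves about $n\log p$ nits of noise from the second part of the message to the first.

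\begin{thm}\label{T:upper}
For each $n$ there are disjoint sets $C_l\subseteq Y_n^n$ and Gaussian mixtures $g'_l$ such that
\[
\sum_l r(C_l)\to1,\qquad\sum_l c(C_l,g'_l)\le\bar c+o(1).
\]
\end{thm}

\begin{proof}
Fix $\eta>0$. Choose an open set $O$ of prior probability above $1-\eta$, meeting finitely many $\Theta_k$, with compact closure in $\{h>0\}$. For $\theta\in O$ take the truncated Ideal Group
\[
B_\theta=\{x\in Y_n^n:-1\le\Delta_\theta(x)\le b\},
\]
which is symmetric. We have $r=v_n(\theta)e^{\Delta_\theta}f^n_\theta$ and $f_\theta^n(Y_n^n)\to1$, and the mean of $|z|^2/2$ over $\B$ is $d/2$. Lemma~\ref{L:local} therefore gives, boundedly and for almost every $\theta\in O$,
\[
\frac{r(B_\theta)}{v_n(\theta)}\to\beta,\qquad
\frac{c(B_\theta,f_\theta)}{v_n(\theta)}\to\frac{\beta d}2-\beta\log\beta=\beta c_d .
\]
Let $\lambda$ be the finite measure on $O$ with density $h/(\beta v_n)$, and let $N(x)=\lambda\{\theta:x\in B_\theta\}$. Then
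\[
\E N(\bx)\to\Prob(\bt\in O),\quad
\int c(B_\theta,f_\theta)\,\text{d}\lambda\le\bar c+o(1).
\]

Near $\theta_0\in O$, use the coordinate $z=\sqrt n\,\mathcal I(\theta_0)^{1/2}(\theta-\theta_0)$. For bounded $z$, the density of $\lambda$ in this coordinate tends to $1/\operatorname{vol}\B$, and under $f^n_{\theta_0}$ we have $\Delta_\theta=|Z_{\theta_0}-z|^2/2+o_P(1)$. Hence $N(\bx)\ge1_O(\bt)-o_P(1)$. As $N\ge0$ and the expectations agree in the limit, $\E|N(\bx)-1_O(\bt)|\to0$. In particular,
\begin{equation}\label{Eq:over}
\E[N(\bx);\,N(\bx)>1+\eta]\to0 .
\end{equation}

For fixed $n$, draw $\theta_1,\dots,\theta_m$ independently from $\lambda/\lambda(O)$, and let $M=\lceil(1+2\eta)m/\lambda(O)\rceil$. As $m\to\infty$, almost surely,
\begin{align*}
\frac1M\sum_i1_{B_{\theta_i}}&\to\frac{N}{1+2\eta}\quad\text{in }L^1(r),\\
\frac1M\sum_ic(B_{\theta_i},f_{\theta_i})&\to\frac{\int c(B_\theta,f_\theta)\,\text{d}\lambda}{1+2\eta}.
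\end{align*}
Take $m$ large, and delete from every $B_{\theta_i}$ the points covered more than $M$ times. By \eqref{Eq:over}, this reduces $M^{-1}\sum_ir(B_{\theta_i})$ by $o(1)$ as $n\to\infty$. By \eqref{Eq:split} and the concavity of $H_2$, it raises the corresponding sum of costs by at most $o(1)$.

Lemma~\ref{L:round} now yields disjoint regions of total probability at least $(1-\eta)/(1+2\eta)-o(1)$ and total cost at most $\bar c+o(1)$. Let $\eta\to0$ slowly.
\end{proof}

\subsection{No region improves on an Ideal Group}

The next lemma extends the sphere bound to estimates with arbitrary fine structure. The function $\psi$ will absorb the log-ratio between the true density and the estimate, so it is essential that $\psi$ is unrestricted.

\begin{lemma}\label{L:cell}
For every $d$ and $\epsilon>0$ there is a $\delta>0$ such that the following holds for all $n>1/\delta$. Let $g$ be a density, and let $s:\R\to\R^d$ satisfy $|s|\le n^{1/10}$ $g$-almost everywhere and $\|\Cov_gs-I\|\le\delta$. Put $W=n^{-1/2}\sum_i(s(x_i)-\E_gs)$. Let $Q\ll g^n$ be a probability measure such that, for some measurable $\psi:\R\to\R$,
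\[
Q\left(\Big|\log\frac{\text{d}Q}{\text{d}g^n}-\frac{|W|^2}2-\sum_i\psi(x_i)\Big|>\delta\right)\le\delta .
\]
Then $D(Q\|g^n)\ge c_d-\epsilon$. If also $D(Q\|g^n)\le c_d+\delta$, then $\|Q-\omega(W)g^n\|\le\epsilon$.
\end{lemma}

The proof is in Appendix~\ref{S:cell}.

\subsection{Tiling forces over-fitting}

We begin with an obstruction to tiling by product measures. Its bound does not depend on $n$.

\begin{lemma}\label{L:squares}
Let $f$ be a positive density, $P=f^n$ and $2\kappa\le n$. Let $A_j\subseteq\R^n$ be disjoint, let $g_j$ be densities, and let
\[
p_j(x)=b_j(x_{2\kappa+1},\dots,x_n)\prod_{i\le2\kappa}g_j(x_i),\qquad b_j\ge0 .
\]
Put $\epsilon=1-P(\bigcup_jA_j)+\sum_j\|1_{A_j}P-p_j\|$. Given $\delta\in(0,1)$, call $j$ \emph{intermediate} if
\[
\delta\le\TV(f^{\ell_j},g_j^{\ell_j})\le1-\delta
\]
for some $\ell_j\le\kappa$. Then the $A_j$ with intermediate $j$ have total $P$-probability at most $7\epsilon/\delta^4$.
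\end{lemma}

\begin{proof}
Let $e_j=|1_{A_j}-p_j/P|$, and let $e$ be $\sum_je_j$ plus the indicator of the uncovered set, so that $\E_Pe=\epsilon$. Let $\mathcal F_\ell$ be generated by $x_{2\ell+1},\dots,x_n$. By Doob's maximal inequality, outside an event of probability at most $4\epsilon/\delta^4$,
\begin{equation}\label{Eq:doob}
\E_P[e\mid\mathcal F_\ell]\le\delta^4/4
\end{equation}
holds for all $\ell\le\kappa$.

Fix an intermediate $j$, put $\ell=\ell_j$, and condition on values of $x_{2\ell+1},\dots,x_n$ for which \eqref{Eq:doob} holds. Write $u=f^\ell$ and $u_i=g_i^\ell$. After division by the $P$-density of the fixed values, $P$ becomes $u\otimes u$ and each $p_i$ becomes $w_i\,u_i\otimes u_i$ with $w_i\ge0$. Moreover,
\[
\Big\|u\otimes u-\sum_iw_i\,u_i\otimes u_i\Big\|\le\delta^4/4 .
\]
For $G\subseteq\R^\ell$, integrate $\zeta\otimes\zeta$, where $\zeta=1_G-u(G)$. This gives
\[
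\sum_iw_i\,(u_i(G)-u(G))^2\le\delta^4/4 .
\]
All terms are nonnegative and $\TV(u,u_j)\ge\delta$, so $w_j\le\delta^2/4$.

Put $\bar e_j=\E_P[e_j\mid\mathcal F_\ell]$. For the section of $A_j$ we obtain
\[
(u\otimes u)(A_j)\le w_j+\bar e_j\le\delta^2/2 .
\]
Both $u\otimes u$ and $u_j\otimes u_j$ dominate $\min(u,u_j)^{\otimes2}$, whose mass is at least $\delta^2$. Hence $u_j\otimes u_j$ gives mass at least $\delta^2/2$ to the complement of $A_j$, so $\bar e_j\ge w_j\delta^2/2$. It follows that
\[
(u\otimes u)(A_j)\le3\bar e_j/\delta^2 .
\]
Integrate over the conditioning and sum over $j$. Including the exceptional event, the total is at most $3\epsilon/\delta^2+4\epsilon/\delta^4$.
\end{proof}

We combine this with the fact that balls do not tile $\R^d$ when $d\ge2$.

\begin{lemma}\label{L:tile}
Fix $\theta\in\Theta_k$ and write $f=f_\theta$, $s=s_\theta$, $Z=Z_\theta$, $P=f^n$ and $\tilde P=e^{|Z|^2/2}P$. Let $\epsilon_n\to0$. Suppose that for each $n$ we have disjoint sets $A_j$ with $P(\bigcup_jA_j)\to1$, numbers $a_j>0$, and densities $g_j$ on $Y_n$. Put
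\[
z_j=\sqrt n\,\E_{g_j}s,\qquad m_j=a_j\,\omega(Z-z_j)\,g_j^n,
\]
and suppose that for all $j$,
\begin{gather}
|z_j|^2\le\tfrac12\log(1/\epsilon_n),\qquad\|\Cov_{g_j}s-I\|\le\epsilon_n,\label{Eq:hyp1}\\
\|1_{A_j}\tilde P-m_j\|\le\epsilon_na_j .\label{Eq:hyp2}
\end{gather}
If $\bj$ indexes the set containing a sample from $P$, then $\TV(f,g_\bj)\to1$ in probability.
\end{lemma}

\begin{proof}
On $Y_n$ we have $|s|=O(\log^2n)$. By Lindeberg's theorem, $W_j=Z-z_j$ tends in law to $N(0,I)$ under $g_j^n$, uniformly in $j$. So $m_j$ has mass $(1+o(1))a_j$, all of it on $\{Z\in z_j+\B\}$. By \eqref{Eq:hyp2} and disjointness, for large $n$ and all $M$,
\begin{equation}\label{Eq:mass}
\sum_{|z_j|\le M}a_j\le2\tilde P(|Z|\le M+\rho)\le2e^{M^2+\rho^2}.
\end{equation}
With \eqref{Eq:hyp1}, this implies
\begin{equation}\label{Eq:total}
\sum_j\|1_{A_j}\tilde P-m_j\|=O(\sqrt{\epsilon_n})\to0 .
\end{equation}
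In particular, $P(Z\in z_\bj+\B)\to1$, so $z_\bj=O_P(1)$. Let $\alpha_j$ be the affinity of $f$ and $g_j$. By \eqref{Eq:aff}, it suffices to show that $\alpha_\bj\to0$.

\emph{Step 1: $n(1-\alpha_\bj)\to\infty$ in probability.}
Otherwise, along a subsequence there are indices $j=j(n)$ with $1-\alpha_j=O(1/n)$ and $z_j\to z_*$. Let $S=\{g_j\ge f/2\}\subseteq Y_n$. Off $S$ we have $(\sqrt f-\sqrt{g_j})^2\ge f/12$, so $g_j(S^c)\le f(S^c)=O(1/n)$. We may assume that $f(S)^n$ has a positive limit.

On $S$ we have $(f-g_j)^2/g_j\le6(\sqrt f-\sqrt{g_j})^2$, so $\int_Sf^2/g_j\le1+O(1/n)$. By the Cauchy-Schwarz inequality, $P(S^n\cap G)^2=O(g_j^n(G))$ uniformly over events $G$. Take $G=\{Z\in z_j+\B\}\setminus A_j$, for which \eqref{Eq:hyp2} gives $g_j^n(G)\le\beta\epsilon_n$. Together with \eqref{Eq:total}, this shows that within $S^n$ the sets $A_j$ and $\{Z\in z_j+\B\}$ differ by $P$-probability $o(1)$.

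Next, let $g$ be $f$ or any of the $g_i$, and suppose that $g(S)^n$ stays away from $0$. Conditioning $g$ on $S$ removes probability $O(1/n)$. It changes the mean of $s$ by $o(n^{-1/2})$ and its covariance by $o(1)$. For $g_i$ this follows from the bound on $|s|$, and for $f$ from H\"older's inequality. The normal approximation to $Z$ is thus unaffected by conditioning on $S^n$.

Let $\chi$ be continuous with compact support, and let $\bar\chi(z)$ be its average over $z+\B$. We conclude that
\begin{align*}
\int_{S^n\setminus A_j}\chi(Z)\,\text{d}\tilde P&\to C\int_{(z_*+\B)^c}\chi(z)\,\text{d}z,\\
\int_{S^n}\chi(Z)\,\text{d}m_i&=a_i\big(g_i(S)^n\bar\chi(z_i)+o(1)\big),
\end{align*}
where $C=(2\pi)^{-d/2}\lim f(S)^n>0$. The second formula is uniform in $i$, because it holds trivially when $g_i(S)^n\to0$. Only bounded $z_i$ contribute.

By \eqref{Eq:total}, the first integral is, up to $o(1)$, the sum of the second over $i\ne j$. By \eqref{Eq:mass}, the measures with mass $a_ig_i(S)^n$ at $z_i$, for $i\neq j$, have a locally finite vague limit $\nu$ along a subsequence. Therefore
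\[
\frac{\nu*1_\B}{\operatorname{vol}\B}=C\,1_{(z_*+\B)^c}\quad\text{almost everywhere}.
\]

The left side vanishes on $z_*+\B$, so $\nu$ is carried by $\{|z-z_*|\ge2\rho\}$. Integrate both sides over the shell $\rho<|z-z_*|<\rho+t$, for small $t$. The right side gives order $t$. A ball of radius $\rho$ centred at distance at least $2\rho$ from $z_*$ meets the shell within a lens of thickness $t$ and radius $O(\sqrt t)$, and only centres in a bounded set contribute. The left side thus gives $O(t^{(d+1)/2})$. Since $d=3k-1\ge2$, this is a contradiction.

\emph{Step 2: $\alpha_\bj\to0$ in probability.}
By Step 1 there is a sequence $\Lambda_n\to\infty$ with $P(n(1-\alpha_\bj)\ge\Lambda_n)\to1$. For $\kappa=\lceil n/\Lambda_n\rceil=o(n)$, we have $\alpha_\bj^\kappa\le e^{-1}$ with probability tending to $1$.

Fix $M$, and keep only the indices with $|z_j|\le M$. By \eqref{Eq:total}, the measures $1_{A_j}P$ are approximated with total error $o(1)$ by
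\[
a_j\,e^{-|W_j+z_j|^2/2}\,\omega(W_j)\,g_j^n .
\]
Define $p_j$ by omitting from $W_j$, in this expression, its first $2\kappa$ centred summands. Under $g_j^n$ their sum has mean square $O(\kappa/n)$. The factor depending on $W_j$ is bounded and is continuous off a sphere, so the change has norm $o(a_j)$, uniformly in $j$. By \eqref{Eq:mass}, Lemma~\ref{L:squares} applies with $\epsilon\le P(|z_\bj|>M)+o(1)$.

Fix $\alpha_0\in(0,1)$. If $\alpha_j\ge\alpha_0$ and $\alpha_j^\kappa\le e^{-1}$, the least $\ell$ with $\alpha_j^\ell\le1/2$ satisfies $\ell\le\kappa$ and $\alpha_j^\ell\ge\alpha_0/2$. By \eqref{Eq:aff}, $j$ is intermediate for $\delta=\alpha_0^2/8$. Hence
\[
P(\alpha_\bj\ge\alpha_0)\le(1+7\delta^{-4})\,P(|z_\bj|>M)+o(1).
\]
Let $n\to\infty$, and then $M\to\infty$.
\end{proof}

\subsection{Inconsistency}

We can now assemble the main theorem. Like the lemmas above, it holds equally along any subsequence of sample sizes.

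\begin{thm}\label{T:main}
In the Gaussian mixture problem with a standard prior, let $F_n$ be code-books with $L(F_n)-L_n^*\to0$. Then
\begin{align}
\TV(f_{F_n(\bx)},f_{\bt})&\to1\quad\text{in probability},\label{Eq:tv}\\
\KS(f_{F_n(\bx)},f_{\bt})&=O_P(n^{-1/2}).\label{Eq:ks}
\end{align}
\end{thm}

\begin{proof}
\emph{Step 1: bounding the cost.}
Let $E=\bigcup_lC_l$ be as in Theorem~\ref{T:upper}. Let $\theta_j$ be the values of $F_n$, and split their regions into $A_j=F_n^{-1}(\theta_j)\cap E$ and $A_j'=F_n^{-1}(\theta_j)\setminus E$. By \eqref{Eq:split} and concavity,
\[
\sum_j\big(c(A_j,f_{\theta_j})+c(A'_j,f_{\theta_j})\big)\le L(F_n)+H_2(r(E)).
\]
The code-book that uses Theorem~\ref{T:upper} on $E$ and $F_n$ elsewhere shows that
\[
L_n^*\le\bar c+o(1)+\sum_jc(A_j',f_{\theta_j}).
\]
Consequently $\sum_jc(A_j,f_{\theta_j})\le\bar c+o(1)$.

Let $\bj$ index the $A_j$ containing $\bx$. Give the event $\bx\notin E$, whose probability tends to $0$, an index of its own, which we ignore. Put $Q_j=r_{A_j}$, let $g_j$ be $f_{\theta_j}$ conditioned on $Y_n$, and let $D_j=D(Q_j\|g_j^n)$. Since $A_j\subseteq Y_n^n$,
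\[
D(Q_j\|f_{\theta_j}^n)=D_j+n\log(1/f_{\theta_j}(Y_n)).
\]
Both terms on the right are nonnegative. Thus
\begin{equation}\label{Eq:budget}
\E[D_\bj;\,\bx\in E]\le\bar c+o(1),
\end{equation}
and $\TV(g_\bj,f_{\theta_\bj})=O_P(1/n)$. It suffices to prove both claims for $g_\bj$.

\emph{Step 2: localising the regions.}
The empirical distribution of a sample from any $g^n$ is farther than $t/\sqrt n$ from $g$, in $\KS$ distance, with probability at most $2e^{-2t^2}$ \cite{Massart}. Given $\bj$, the sample has law $Q_\bj$, and $D_\bj=O_P(1)$. By \eqref{Eq:transfer}, its empirical distribution is within $O_P(n^{-1/2})$ of $g_\bj$. It is also that close to $f_{\bt}$, which proves \eqref{Eq:ks}.

Let $(\bt',\bx')$ be a conditionally independent copy of $(\bt,\bx)$ given $\bj$. Then $\bx'$ has law $Q_\bj$ given $(\bt,\bj)$. By \eqref{Eq:ks}, $\KS(f_{\bt},f_{\bt'})=O_P(n^{-1/2})$. Both parameters follow the prior, so with probability arbitrarily close to $1$ they lie in a fixed compact set. By Lemma~\ref{L:local}, they have the same $k$ with probability tending to $1$, and
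\begin{equation}\label{Eq:close}
|\bt-\bt'|=O_P(n^{-1/2}).
\end{equation}
The uniform expansions of that lemma, about $\bt'$, now give
\begin{gather}
\Delta_{\bt}(\bx')=\tfrac12|Z_{\bt}(\bx')|^2+o_P(1),\quad Z_{\bt}(\bx')=O_P(1),\label{Eq:copy}\\
\tfrac1n\textstyle\sum_is_{\bt}(\bx'_i)s_{\bt}(\bx_i')^\top=I+o_P(1).\nonumber
\end{gather}
For each $\theta$, Chebyshev's inequality shows that under $g_j^n$ the first and second empirical moments of $s_\theta$ differ from their expectations by $o_P(1)$, uniformly in $j$. By \eqref{Eq:transfer}, the empirical moments of $\bx'$ are also within $o_P(1)$ of these expectations. Hence $\|\Cov_{g_\bj}s_{\bt}-I\|=o_P(1)$.

\emph{Step 3: identifying their shape.}
Put $z_j=\sqrt n\,\E_{g_j}s_\theta$. On $A_j$,
\[
\log\frac{\text{d}Q_j}{\text{d}g_j^n}=\Delta_\theta+\log\frac{v_n(\theta)}{r(A_j)}+\sum_i\log\frac{f_\theta(x_i)}{g_j(x_i)} .
\]
The difference $|Z_\theta|^2-|Z_\theta-z_j|^2$ is affine in $Z_\theta$. It can therefore be absorbed, with the last two terms, into a sum $\sum_i\psi(x_i)$. By Step 2, for every $\delta$ the pair $(\bt,\bj)$ satisfies the hypotheses of Lemma~\ref{L:cell} with probability tending to $1$.

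It follows that $D_\bj\ge c_{d(\bt)}-o_P(1)$. The negative part of $D_\bj-c_{d(\bt)}$ is dominated by the integrable variable $c_{d(\bt)}$, so its expectation tends to $0$. By \eqref{Eq:budget}, so does that of the positive part. The second claim of Lemma~\ref{L:cell} gives
\[
\|Q_\bj-\omega(Z_{\bt}-z_\bj)g_\bj^n\|=o_P(1).
\]
In particular, $Z_{\bt}(\bx')\in z_\bj+\B$ with probability tending to $1$. By \eqref{Eq:copy}, $z_\bj=O_P(1)$.

\emph{Step 4: applying the obstruction.}
For a sequence $\epsilon_n\to0$, put
\[
G_\theta=\left\{\left|\Delta_\theta-|Z_\theta|^2/2\right|\le\epsilon_n/4\right\}.
\]
Call $j$ \emph{good for $\theta$} if \eqref{Eq:hyp1} holds and both $Q_j(G_\theta^c)$ and $\|Q_j-\omega(Z_\theta-z_j)g_j^n\|$ are at most $\epsilon_n/4$. If $\epsilon_n\to0$ slowly enough, then with probability tending to $1$ the index $\bj$ is good for $\bt$ and $\bx\in G_{\bt}$. Every subsequence has a further subsequence along which this is true conditionally on $\bt=\theta$, for almost every $\theta$.

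Fix such a $\theta$, and let $a_j=r(A_j)/v_n(\theta)$. On $A_j\cap G_\theta$, the measure $\tilde P$ is within a factor $e^{\pm\epsilon_n/4}$ of $a_jQ_j$. The sets $A_j\cap G_\theta$, for good $j$, therefore satisfy \eqref{Eq:hyp2}. Lemma~\ref{L:tile} gives \eqref{Eq:tv} along the further subsequence, and hence along the whole sequence.
\end{proof}

Passing to a subsequence in \eqref{Eq:tv} shows that the set of $\theta$ at which $F_n$ is consistent in total variation has prior probability zero. The failure also persists under a fixed tolerance in the message length.

\begin{cor}
For every standard prior and $\delta>0$ there are $\epsilon>0$ and $n_0$ such that, for all $n\ge n_0$, every $\epsilon$-SMML code-book $F$ satisfies
\[
\Prob\big(\TV(f_{F(\bx)},f_{\bt})>1-\delta\big)>1-\delta .
\]
\end{cor}

\begin{proof}
Otherwise there are counterexamples with $\epsilon=1/i$ at increasing sample sizes $n_i$, contradicting Theorem~\ref{T:main}.
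\end{proof}

\begin{cor}\label{C:many}
Under the conditions of Theorem~\ref{T:main}, $k(F_n(\bx))/n\to\infty$ in probability.
\end{cor}

\begin{proof}
A nonzero linear combination of $m$ Gaussian densities with distinct variances has at most $2(m-1)$ zeros \cite{KMV}. By perturbation, the same number bounds the sign changes when variances may coincide. Up to a null set, $V=\{f_{F_n(\bx)}>f_{\bt}\}$ is thus a union of at most $m=k(F_n(\bx))+k(\bt)$ disjoint intervals, determined by $(\bt,\bj)$. By \eqref{Eq:tv} and \eqref{Eq:close}, $g_\bj(V)\to1$ and $f_{\bt'}(V)\to0$ in probability.

Let $T$ be the number of sample points in these intervals, minus the number of occupied intervals. Fix an integer $C$, and consider the event $m\le Cn$. By concavity, the expected number of occupied intervals under $g_\bj^n$ is at most
\[
Cn\left(1-\left(1-\tfrac1{Cn}\right)^n\right)=(1-2c+o(1))n,
\]
where $2c=1-C(1-e^{-1/C})>0$. Changing one observation changes $T$ by at most $1$, so its variance is $O(n)$. Hence $g_\bj^n(T<cn)=o_P(1)$. By \eqref{Eq:transfer}, $\Prob(m\le Cn,\ T(\bx')<cn)\to0$.

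If $T(\bx')\ge cn$, then $V$ contains at least $cn$ gaps between consecutive points of $\bx'$. The $f_{\bt'}$-masses of all gaps are uniform spacings, distributed as normalised independent exponentials. With probability tending to $1$, the smallest $\lceil cn\rceil$ of them sum to at least a positive constant. Since $f_{\bt'}(V)\to0$, we conclude that $\Prob(m\le Cn)\to0$.
\end{proof}

We have not determined whether $L_n^*$ is attained. If it is, the results above apply to every SMML code-book. In either case, they apply to exact minimisers over sufficiently large compact sets of estimates. Let $\Theta^{(m)}$ consist of the mixtures with at most $m$ components, $|\mu_i|\le m$ and $1/m\le\sigma_i\le m$.

\begin{cor}
For all $n$ and $m$, the minimum of $L$ over code-books with values in $\Theta^{(m)}$ is attained. If $m=m(n)$ grows sufficiently fast, every sequence of such minimisers satisfies the conclusions of Theorem~\ref{T:main} and Corollary~\ref{C:many}.
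\end{cor}

\begin{proof}
For sequences $q_1\ge q_2\ge\dots\ge0$ with $\sum q_j\le1$, and $\theta_j\in\Theta^{(m)}$, consider
\[
\tilde L=\int r\log\frac{r}{\max_jq_jf^n_{\theta_j}} .
\]
A code-book gives such sequences with $\tilde L\le L$, by using its region probabilities. Conversely, assigning each $x$ to a maximising index gives a code-book with $L\le\tilde L$, by Gibbs' inequality. The sequences form a compact set in the product topology. As $q_j\le1/j$ and the densities are uniformly bounded, the denominator is bounded and depends continuously on the sequences. Since $r\log r$ is integrable, Fatou's lemma shows that the minimum is attained.

Now take any code-book with finite $L$, keep its first $i$ regions, and assign the standard normal estimate to everything else. By dominated convergence, the cost of this last region tends to $0$ as $i\to\infty$. The resulting code-book takes values in some $\Theta^{(m)}$. The minimum over $\Theta^{(m)}$ therefore decreases to $L_n^*$, and is within $1/n$ of it once $m$ is large enough.
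\end{proof}

\appendices

\section{Local expansions}\label{S:local}

\begin{proof}[Proof of Lemma~\ref{L:local}]
Distinct Gaussian densities are linearly independent over the polynomials, as is seen by comparing their tails at $+\infty$. Hence $\theta$ is identifiable, and the $d$ partial derivatives of $f_\theta$ are linearly independent. So $\mathcal I(\theta)$ is positive definite.

The derivatives of $\log f_\theta(y)$ up to third order are bounded by polynomials in $|y|$, locally uniformly in $\theta$, and the first derivatives are bounded by a quadratic. Taylor's theorem, the law of large numbers and the central limit theorem give the claims about $Z_\theta$ and $s_\theta$. They also give, uniformly for bounded $u$ and with $z=\mathcal I(\theta_0)^{1/2}u$,
\begin{equation}\label{Eq:lan}
\log(f^n_\theta/f^n_{\theta_0})=z\cdot Z_{\theta_0}-|z|^2/2+o_P(1).
\end{equation}

On a small fixed ball about $\theta_0$, the Hessian of the log-likelihood is at most $-n\mathcal I(\theta_0)/2$ with probability tending to $1$. The left side of \eqref{Eq:lan} is then at most $z\cdot Z_{\theta_0}-|z|^2/4$ throughout the ball. The ball thus contributes
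\[
(1+o_P(1))\,v_n(\theta_0)\,f^n_{\theta_0}\,e^{|Z_{\theta_0}|^2/2}
\]
to $r$. By Doob's theorem \cite{Doob} for identifiable models, for almost every $\theta_0$ the posterior probability of every neighbourhood of $\theta_0$ tends to $1$. The same formula therefore holds for $r$ itself. Combining it with \eqref{Eq:lan} and the continuity of $h$ and $\mathcal I$ gives the expansion of $\Delta_\theta$.

If the last claim failed, there would be pairs $\theta\ne\theta'$ in the compact set with $\KS(f_\theta,f_{\theta'})/|\theta-\theta'|\to0$. By identifiability, along a subsequence both converge to one point, and the direction of $\theta-\theta'$ converges. The derivative of the distribution function in the limiting direction would vanish identically, contrary to linear independence.
\end{proof}

\section{Proof that Ideal Groups are optimal}\label{S:cell}

\begin{proof}[Proof of Lemma~\ref{L:cell}]
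It suffices to consider sequences of instances with $n\to\infty$ and $\delta=\delta_n\to0$, and we may pass to subsequences. Write $P=g^n$ and $t=c_d+1$. For $y>0$ let
\[
\Phi(y)=ye^{-y},\qquad\gamma(y)=y^be^{-y}/\Gamma(b+1),
\]
and let both vanish elsewhere. These are the gamma densities of shapes $2$ and $d/2+2$. The unique maximum of $\gamma$ is $\gamma(b)=\beta e^{-b}=e^{-t}$.

Put $T=t-\sum_i\psi(x_i)$. We first claim that
\begin{equation}\label{Eq:claim}
\E_P\Phi(T-|W|^2/2)\le\gamma(b)+o(1),
\end{equation}
and that if the left side tends to $\gamma(b)$, then $T\to b$ in $P$-probability.

We may assume that the left side stays away from $0$. By Lindeberg's theorem $W\Rightarrow N(0,I)$, so $T$ lies in some unit interval with probability bounded away from $0$. Esseen's concentration inequality \cite{Esseen} bounds this probability by an absolute constant times $(n\E\min(\tilde\psi^2,1))^{-1/2}$, where $\tilde\psi=\psi(x_1)-\psi(x_2)$. Let $\xi$ be $\psi$ minus a median of it. Since $P(|\xi(x_1)|\ge y)\le2P(|\tilde\psi|\ge y)$,
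\begin{equation}\label{Eq:xi}
n\,\E_g\min(\xi^2,1)=O(1).
\end{equation}

Call an observation \emph{large} if $|\xi|>n^{-1/10}$. This has probability $O(n^{-4/5})$. There are $O_P(n^{1/5})$ large observations, and they contribute $O_P(n^{-1/5})$ to $W$. Conditioning $g$ on not being large changes the mean of $s$ by $O(n^{-7/10})$ and its covariance by $o(1)$.

Let $\mathcal G$ record the positions and values of the large observations, and put $T_0=\E_P[T\mid\mathcal G]$. Given $\mathcal G$, the other observations are independent and identically distributed. Their centred contributions to $(T,W)$ are uniformly $o(1)$, and their total covariance is bounded, by \eqref{Eq:xi}. Along a subsequence, the conditional law of $(T-T_0,W)$ therefore converges in probability to that of
\[
(a\cdot N+\tau N',\,N).
\]
Here $a\in\R^d$ and $\tau\ge0$ are constants, and $N\in\R^d$ and $N'\in\R$ are independent standard normals. The functions $(y',w)\mapsto\Phi(y+y'-|w|^2/2)$ are bounded and locally equicontinuous, uniformly in $y$. So the left side of \eqref{Eq:claim} equals
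\[
\E\,\Phi\big(T_0+|a|^2/2+\tau N'-|N-a|^2/2\big)+o(1),
\]
with $T_0$ independent of $(N,N')$.

By the Poisson representation of the noncentral chi-squared law, $|N-a|^2/2$ is distributed as a gamma variable of shape $d/2$ plus an independent variable $X_a$. The latter is a sum of a $\text{Poisson}(|a|^2/2)$ number of unit exponentials. Integrating out the gamma variable turns the last display into
\[
\E\,\gamma\big(T_0+|a|^2/2+\tau N'-X_a\big)+o(1).
\]
This proves \eqref{Eq:claim}. For equality in the limit, the argument of $\gamma$ must tend to $b$ in probability. By independence, this forces $\tau=0$, $a=0$ and $T_0\to b$, whence $T\to b$. The claim is proved.

Now let $U=\log(\text{d}Q/\text{d}P)$, and let $G$ be the event that $t-U$ is within $\delta_n$ of $T-|W|^2/2$. By hypothesis $Q(G)\to1$. Since $y^2e^{-y}$ is bounded for $y\ge0$, so is $\E_Q(t-U)_+^2$, and thus $\E_Q[(t-U)_+;G^c]\to0$. As $\Phi$ is Lipschitz,
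\begin{align*}
D(Q\|P)&=\E_QU\ge t-\E_Q(t-U)_+\\
&=t-e^t\,\E_P[\Phi(T-|W|^2/2);G]+o(1)\\
&\ge t-1-o(1)=c_d-o(1).
\end{align*}

Suppose also that $D(Q\|P)\le c_d+o(1)$. Then equality holds in the limit in \eqref{Eq:claim}, so $T\to b$, and moreover $\E_P[\Phi(T-|W|^2/2);G^c]\to0$. As $\Phi$ is positive on $(0,\infty)$ and $W$ is asymptotically normal, $P(\{W\in\B\}\setminus G)\to0$. On $\{W\in\B\}\cap G$,
\[
e^U=e^{t-b+|W|^2/2}+o_P(1)=\omega(W)+o_P(1).
\]
Since $\omega$ is bounded, $\E_P(\omega(W)-e^U)_+\to0$. Finally, $\E_Pe^U=1$ and $\E_P\,\omega(W)\to1$, so $\|Q-\omega(W)P\|\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{WB68} C.~S. Wallace and D.~M. Boulton, ``An information measure for classification,'' \emph{Comput. J.}, vol.~11, 1968.
\bibitem{Wallace} C.~S. Wallace, \emph{Statistical and Inductive Inference by Minimum Message Length}. Springer, 2005.
\bibitem{Brand} M.~Brand, ``MML is not consistent for Neyman-Scott,'' arXiv:1610.04336.
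\bibitem{WB75} C.~S. Wallace and D.~M. Boulton, ``An invariant Bayes method for point estimation,'' \emph{Classification Soc. Bull.}, vol.~3, 1975.
\bibitem{WD00} C.~S. Wallace and D.~L. Dowe, ``MML clustering of multi-state, Poisson, von Mises circular and Gaussian distributions,'' \emph{Stat. Comput.}, vol.~10, 2000.
\bibitem{Doob} J.~L. Doob, ``Application of the theory of martingales,'' in \emph{Le Calcul des Probabilit\'es et ses Applications}. CNRS, 1949.
\bibitem{BH} M.~Brand and T.~Hendrey, ``A taxonomy of estimator consistency on discrete estimation problems,'' arXiv:1909.05582.
\bibitem{MS} E.~Makalic and D.~F. Schmidt, ``Information geometry and asymptotic theory for SMML estimators,'' arXiv:2604.05241.
\bibitem{BC} A.~R. Barron and T.~M. Cover, ``Minimum complexity density estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.
\bibitem{Zhang} T.~Zhang, ``From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation,'' \emph{Ann. Statist.}, vol.~34, 2006.
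\bibitem{BSW} A.~Barron, M.~J. Schervish and L.~Wasserman, ``The consistency of posterior distributions in nonparametric problems,'' \emph{Ann. Statist.}, vol.~27, 1999.
\bibitem{Zador} P.~L. Zador, ``Asymptotic quantization error of continuous signals and the quantization dimension,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.
\bibitem{Wilson} R.~M. Wilson, ``Cyclotomy and difference families in elementary abelian groups,'' \emph{J. Number Theory}, vol.~4, 1972.
\bibitem{Blanchard} J.~L. Blanchard, ``A construction for orthogonal arrays with strength $t\ge3$,'' \emph{Discrete Math.}, vol.~137, 1995.
\bibitem{LN} R.~Lidl and H.~Niederreiter, \emph{Finite Fields}, 2nd ed. Cambridge Univ. Press, 1997.
\bibitem{Massart} P.~Massart, ``The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality,'' \emph{Ann. Probab.}, vol.~18, 1990.
\bibitem{KMV} A.~T. Kalai, A.~Moitra and G.~Valiant, ``Efficiently learning mixtures of two Gaussians,'' in \emph{Proc. STOC}, 2010.
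\bibitem{Esseen} C.~G. Esseen, ``On the concentration function of a sum of independent random variables,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~9, 1968.
\end{thebibliography}

\end{document}
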